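# The Parallel Depth of Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many batch methods for Bayesian optimization try to imitate a sequential policy. We ask how many rounds faithful imitation needs, for an arbitrary policy with $T$ steps, a Gaussian process prior and Gaussian noise. With $O(T)$ experiments on $[0,1]^d$, the answer is $\Theta((\log T/\log\log T)^d)$ for the Gaussian kernel and $\Theta(T^{\min\{1,d/(2\nu)\}})$ for the Matérn kernel of smoothness $\nu$. The Matérn rate is polynomially larger than the information gain, and for $\nu\le d/2$ some policies admit only a constant speedup. A polylogarithmic increase in the budget changes the answer. For every prior on a finite domain, the number of rounds then lies between the information gain and its square, up to logarithmic factors. For Matérn priors it falls to $\tilde O(T^{2d/(4\nu+d)})$.

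## 1 Introduction

Bayesian optimization (BO) searches for
$$x^*\in\operatorname*{argmax}_{x\in\mathcal X}f(x)$$
through expensive experiments on an unknown function $f$. Standard policies such as Expected Improvement (EI) are *sequential*: each experiment waits for all earlier outcomes. A laboratory that can run many experiments at once would prefer a *batch* policy that reaches the same conclusions in a few rounds.

Simulation matching [2] and the constant liar [7] build batches by imitating a sequential policy. Azimi, Jalali and Fern [3] studied how long such imitation stays accurate. For noise-free EI, they bounded the error in the second point of a batch. They then proposed extending a batch while the error caused by the missing outcomes stays small. This leaves open how many rounds are needed to reproduce an entire sequential run.

Later theory mainly concerns regret bounds. These are known for batched confidence-bound algorithms [5, 6], and $O(\log\log T)$ batches suffice for nearly minimax regret [11, 12]. The randomized kriging believer [21] has regret bounds for a family of base policies. Its fantasized data have the correct marginal law, but not the correct joint law with $f$. Exact simulation is known for finitely many arms, through queues of stored outcomes [10]. In linear models, it is known that a diverse batch can simulate a fresh observation [16]. None of these results determines the number of rounds needed for an arbitrary policy under a Gaussian process (GP) prior.

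In this paper we study that number, which we call the *parallel depth*. There are three main results.

1. For every GP prior, the depth with $O(T)$ experiments is at least a constant times the effective dimension $D_T$. This dimension equals the information gain up to a logarithm.
2. With $O(T)$ experiments, we determine the depth up to constants for Gaussian and Matérn kernels.
3. With polylogarithmically more experiments, the depth is at most $\tilde O(1+D_T^2)$ for every prior on a finite domain. The extra budget cannot be removed.

For illustration, take the Matérn-$5/2$ prior in five dimensions. With $100T$ experiments, some policies require $\Omega(T)$ rounds. With $O(T\log^4T)$ experiments, every policy can be reproduced in $\tilde O(T^{2/3})$ rounds.

Section 2 defines the model. Section 3 gives lower bounds, and Section 4 gives simulation methods. Section 5 treats the standard kernels, and Section 6 concludes. Proofs are in the appendices.

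## 2 Gaussian Process

Let $\mathcal X$ be a compact metric space, $k$ a continuous kernel, and $f\sim\mathrm{GP}(0,k)$ a jointly measurable process. An experiment at $x$ returns $f(x)$ plus independent $\mathcal N(0,1)$ noise. Other known positive noise levels are covered by rescaling $k$.

A sequential policy, possibly randomized, produces a transcript $\mathcal O=(x_1,y_1,\dots,x_T,y_T)$. Write $P_f$ for its law given $f$. A batch policy chooses each round of experiments from the outcomes of earlier rounds. At the end it reports a transcript, whose law given $f$ is $Q_f$. It knows the sequential policy, has unlimited computation, and may report points that it never ran.

**Definition 1.** The *parallel depth* $\mathsf R(T,n,\delta)$ is the least $R$ such that every $T$-step sequential policy has a batch policy with at most $R$ rounds, at most $n$ experiments, and
$$\mathbb E_f\,\mathrm{TV}(P_f,Q_f)\le\delta.$$

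Such a batch policy matches, within $\delta$, the expectation of every $[0,1]$-valued function of $f$ and the transcript. An example is the probability of recommending a nearly optimal point. Clearly $\mathsf R(T,n,\delta)\le T$ for $n\ge T$. Throughout, $0<\delta<1$.

**Definition 2.** For a design $z_1,\dots,z_T$, with repetitions allowed, let $\mathbf K$ be its kernel matrix. Set
$$D_T(\lambda)=\max_{z_1,\dots,z_T}\operatorname{tr}\mathbf K(\mathbf K+\lambda I)^{-1},\qquad D_T=D_T(1).$$

The information gain [20] is $\gamma_T=\max\frac12\log\det(I+\mathbf K)$. Comparing eigenvalue by eigenvalue gives
$$D_T\le2\gamma_T\le\big(1+\log(1+T\max_xk(x,x))\big)D_T.$$

Let $\phi(x)=k(x,\cdot)$ be the feature map into the reproducing kernel Hilbert space $\mathcal H$. We use the following form of the classical exchange argument for optimal designs.

**Lemma 1.** *Let $\lambda>0$, and let $z_1,\dots,z_T$ maximize $\det(\lambda I+\mathbf K)$. Put $W=\lambda I+\sum_i\phi(z_i)\otimes\phi(z_i)$, $\ell(x)=\langle\phi(x),W^{-1}\phi(x)\rangle$ and $v=\max_x\ell(x)$. Then $\ell(z_i)\ge v/(1+v)$ for all $i$, and*
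$$\frac{Tv}{1+v}\le D_T(\lambda)\le2Tv.$$

For $\lambda=1$, $\ell$ is the posterior variance after running the design. Below, $A$ denotes an absolute constant that may change between occurrences.

## 3 Limits of Batch Simulation

The first bound applies to every prior.

**Theorem 1.** *There is $c_\delta>0$, depending only on $\delta$, such that for every kernel, every $T$ and every $C\ge1$,*
$$\mathsf R(T,CT,\delta)\ge\lfloor c_\delta D_T/C^4\rfloor.$$

The hard policy walks down a tree whose nodes are labelled by random points. At each node it measures $f$ and lets the outcome choose a child. Its path is therefore correlated with $f$. We show that a policy with few rounds cannot find any path with comparable correlation.

**Remark:** For a strictly positive definite kernel on an infinite domain, $D_T\to T$ as the noise vanishes. A large speedup for all policies therefore requires noise.

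The same obstruction can occur when only the optimization result matters.

**Corollary 1.** *For $C\ge1$ and $\eta>0$ there is $c>0$ with the following property. For all large $N$ and all $T\ge N$, there are a centered GP prior of rank $N$ on a finite set and a $T$-step policy whose recommendation has expected value $V^*>0$. Every batch policy with $CT$ experiments and at most $cN$ rounds recommends a point of expected value at most $\eta V^*$.*

One might expect $D_T$ to be the true depth, since it counts the features of $f$ that can be learned. The next theorem shows that much weaker features also force a policy to wait.

**Theorem 2.** *There is $K_\delta$, depending only on $\delta$, with the following property. Let $\omega_1,\dots,\omega_N$ be continuous functions with disjoint supports, with $N\le T$ and $\max|\omega_i|=\omega_i(z_i)=1$. Suppose that*
$$k(x,x')-v\sum_i\omega_i(x)\omega_i(x')$$
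*is positive semidefinite and that $Tv\ge K_\delta$. Then for every $C\ge1$,*
$$\mathsf R(T,CT,\delta)\ge\lfloor e^{-K_\delta C}N\rfloor.$$

Learning all $N$ coefficients would require $Tv$ of order $N$. The theorem only requires $Tv$ to be a large constant.

## 4 Batch Simulation in Few Rounds

We begin with an elementary tool for priors that are nearly finite-dimensional. It combines synthetic Gaussian observations [9, 16], data thinning [15], and the replenished queues of [10].

**Lemma 2.** *Let $\mathcal V$ be an $N$-dimensional space of continuous functions, and let $0<\epsilon\le1$.*

*(a) Every $T$-step policy has a batch policy with at most $(1+\epsilon)T$ experiments and $\lceil4N/\epsilon\rceil$ rounds such that $Q_f=P_f$ for all $f\in\mathcal V$.*

*(b) Suppose $f=f_1+g$ with independent summands, $f_1\in\mathcal V$, and $\sup_x\mathbb E\,g(x)^2\le\delta^2/(4T)$. Then $\mathsf R(T,(1+\epsilon)T,\delta)\le\lceil4N/\epsilon\rceil$.*

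Part (a) shows that the number of rounds in Corollary 1 has the right order for $C>1$.

This method spends rounds on every feature that it retains, however weak. The next theorem treats all weak features together. Write $\mathrm{Hel}^2(P,Q)=1-\int\sqrt{dP\,dQ}$.

**Theorem 3.** *Let $\mathcal X$ be finite and $0<\tau<1/2$. Every $B$-step policy has a one-round policy with $n\le AB\log^4(2|\mathcal X|B/\tau)$ experiments such that*
$$\mathrm{Hel}^2(P_f,Q_f)\le A\,(n\|f\|_\infty^2)^2+2\tau$$
*for every function $f$ with $n\|f\|_\infty^2\le1$.*

Fantasizing outcomes from the zero function gives an error of order $B\|f\|_\infty^2$. Theorem 3 squares this error, up to logarithms. The batch policy first runs a random design. It then selects a whole transcript in a way that reproduces the first-order dependence on $f$.

Algorithm 1 applies this to successive blocks of a policy.

> **Algorithm 1: Block Simulation**
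>
> **Input:** a sequential policy, horizon $T$, number of blocks $R$, tolerance $\tau$.
>
> 1. Run the design of Lemma 1 with $\lambda=1$. Let $\mu$ be the posterior mean, and set $\mathcal O=\emptyset$.
> 2. While $\mathcal O$ has fewer than $T$ steps:
>    - View the next $\lceil T/R\rceil$ steps, or all remaining steps if fewer, as a policy for $f-\mu$ continued from $\mathcal O$.
>    - Run its one-round simulation from Theorem 3, subtracting $\mu$ from the real outcomes.
>    - Add $\mu$ back to the reported outcomes, and append the block to $\mathcal O$.
> 3. Return $\mathcal O$.

**Theorem 4.** *For every GP prior on a finite set, with $\Lambda=\log(4|\mathcal X|T/\delta)$,*
$$\mathsf R(T,A\Lambda^4T,\delta)\le2+A\Lambda^{10}D_T^2/\delta^2.$$
*For a fixed prior on $[0,1]^d$ with Hölder continuous paths and fixed $\delta$, the same holds for large $T$ with $\Lambda=O(\log T)$.*

**Remark 1:** At this budget, Theorems 1 and 4 place the depth between $D_T$ and $1+D_T^2$, up to logarithmic factors. We do not close this gap.

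**Remark 2:** Take $T$ points with independent values of variance $K_\delta/T$. Then $D_T\le K_\delta$. By Theorem 2, the depth is $\Theta(T)$ with a linear budget and $T^{1-o(1)}$ with any budget $o(T\log T)$. By Theorem 4, it is $O(\log^{10}T)$ with a budget of order $T\log^4T$.

## 5 Results for Standard Kernels

Let $\mathcal X=[0,1]^d$. The Gaussian kernel, used in [3], is $\exp(-\|x-x'\|^2/l)$. A Matérn kernel of smoothness $\nu>0$ has spectral density bounded above and below by multiples of $(1+\|\xi\|^2)^{-\nu-d/2}$.

**Theorem 5.** *Fix the kernel, $d$, $\delta$ and $C>1$, and let $T\to\infty$.*

*(a) For the Gaussian kernel,*
$$\mathsf R(T,CT,\delta)=\Theta\big((\log T/\log\log T)^d\big).$$

*(b) For the Matérn kernel,*
$$\mathsf R(T,CT,\delta)=\Theta\big(T^{\min\{1,d/(2\nu)\}}\big).$$
*Any budget $o(T\log T)$ still requires $T^{\min\{1,d/(2\nu)\}-o(1)}$ rounds.*

*(c) For the Matérn kernel and a sufficiently large constant $C'$,*
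$$\tilde\Omega\big(T^{d/(2\nu+d)}\big)\le\mathsf R(T,C'T\log^4T,\delta)\le\tilde O\big(T^{2d/(4\nu+d)}\big).$$

Thus noisy EI under a Gaussian kernel, like every other policy, can be reproduced in polylogarithmically many rounds with one percent more experiments. Under a Matérn prior and a linear budget, $o(T)$ rounds suffice for all policies exactly when $\nu>d/2$. With the larger budget, $\nu>d/4$ is enough.

## 6 Conclusion

We studied the number of rounds needed to reproduce an arbitrary sequential BO policy. First, we determined it up to constants for the standard kernels under a linear budget. It can greatly exceed the information gain. Second, we showed that with a polylogarithmically larger budget it is polynomially related to the information gain, for every prior on a finite domain.

The results assume Gaussian noise. The lower bounds use a constructed policy and do not say that EI itself is hard. The upper bounds reproduce transcripts and recommendations, and make no claim about the cumulative regret of the points actually run. The coupling in Theorem 3 is not claimed to be efficiently computable. The main open question is whether $D_T^2$ in Theorem 4 can be replaced by $D_T$.

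## A Proof of Lemma 1

Replacing $z_i$ by $x$ multiplies the determinant by
$$(1-\ell(z_i))(1+\ell(x))+\langle\phi(z_i),W^{-1}\phi(x)\rangle^2.$$
This is at most $1$, so $\ell(z_i)\ge v/(1+v)$. Summing over $i$ gives $Tv/(1+v)\le\sum_i\ell(z_i)\le D_T(\lambda)$.

Let $M=W-\lambda I$, and let $M'$ be the corresponding operator for any other $T$ points. Then
$$\operatorname{tr}M'(\lambda I+M')^{-1}\le\operatorname{tr}(M+M')(W+M')^{-1}\le\operatorname{tr}(M+M')W^{-1}\le2Tv.\qquad\blacksquare$$

## B Proof of Theorems 1 and 2

The construction borrows the idea of history-dependent labels from tree codes [18] and proofs of sequential work [13]. Step 5 bounds selection bias by information, in the spirit of [17].

Suppose that $f=f_0+\langle\theta,\psi(\cdot)\rangle$, where $\theta$ is a finite-dimensional standard Gaussian vector independent of $f_0$. Suppose there are points $z_1,\dots,z_N$, with $N\le T$ and repetitions allowed, such that
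$$\sup_x\|\psi(x)\|^2\le v,\qquad\|\psi(z_i)\|^2\ge v/2,\qquad\sum_iu_iu_i^\top\preceq4I,\tag{1}$$
where $u_i=\psi(z_i)/\|\psi(z_i)\|$. Call this decomposition *local* if the $u_i$ are orthonormal and every $\psi(x)$ is a multiple of one of them.

We later choose $L\in[2,N]$ and $\beta\in(0,1]$. Put
$$m=\lfloor N/L\rfloor,\qquad b=\lfloor T/m\rfloor\ge2,\qquad\alpha=2^{-1-7/\beta}.$$
Then $L\le N/m\le2L$ and $T\le2mb$. If $bv>1$, scale down $\psi$ and $v$ until $bv=1$, moving the removed independent Gaussian part into $f_0$. Write $s=\sqrt{bv}\le1$.

**Step 1: The policy and its score.** Take the complete 4-ary tree with $m$ levels of nodes. A *path* specifies one of four outgoing edges at each of $m$ successive nodes, starting at the root. Label each node by a uniform element of $\{1,\dots,N\}$ not used by its ancestors.

At a node labelled $i$, the policy runs $b$ experiments at $z_i$. Let $Y$ be their sum divided by $\sqrt b$. The policy draws signs $\varepsilon_1,\varepsilon_2$ with conditional means $\cos Y$ and $\sin Y$, and follows edge $(\varepsilon_1,\varepsilon_2)$. Its source of randomness is the difference of the first two outcomes, which is independent of $(f,Y)$. Hence any reported list of outcomes determines a path. The last $T-mb$ experiments are arbitrary.

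Give this edge the weight
$$w=\frac{\varepsilon_2\cos(\sqrt bf_0(z_i))-\varepsilon_1\sin(\sqrt bf_0(z_i))}{\sqrt2}\in[-1,1].$$
For a path with labels $i_j$ and weights $w_j$, define
$$V=\sum_{j=1}^mw_ju_{i_j},\qquad S=\langle\theta,V\rangle.$$
The labels on a path are distinct, so (1) gives $\|V\|^2\le4m$. The same bound holds for partial sums. The weights are used only in the analysis.

**Step 2: Fixing the labels.** Averaged over the labelling, the labels met by the policy are a uniform sample without replacement, independent of $f$ and the noise. Condition on this sample. Put $\theta_i=\langle\theta,u_i\rangle$ and $s_i=\sqrt b\|\psi(z_i)\|\in[s/\sqrt2,s]$. Given $f_0$ and $\theta$, the weights are independent, and
$$\mathbb E[S\mid f_0,\theta]=(2e)^{-1/2}\sum_j\theta_{i_j}\sin(s_{i_j}\theta_{i_j}).$$
Since $\mathbb E\,\theta_i\sin(s_i\theta_i)=s_ie^{-s_i^2/2}$, we get $\mathbb ES\ge ms/(2e)\ge ms/6$.

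The expected conditional variance is at most $m$. The derivative of $t\sin(s_it)$ is at most $2|t|$ in absolute value. By the Gaussian Poincaré inequality and (1), the conditional mean has variance at most $16m/(2e)\le3m$. Thus $\mathbb E(ms/6-S)_+^2\le4m$. By Markov's inequality, with probability at least $1/2$ the labelling satisfies
$$\mathbb E_{\rm seq}(ms/6-S)_+^2\le8m.\tag{2}$$

A *rooted subtree* is a set of nodes closed under taking ancestors. We also require:

> $(\ast)$ If $H$ is a set of at most $\alpha N$ labels, and at least a fraction $\beta$ of the nodes of a rooted subtree have labels in $H$, then the subtree has at most $N$ nodes.

There are at most $16^t$ rooted subtrees with $t$ nodes, and each has $2^t$ subsets. Expose the labels from the root down. Each falls in $H$ with conditional probability at most $2\alpha$. Hence $(\ast)$ fails with probability at most
$$2^N\sum_{t>N}32^t(2\alpha)^{\beta t}=2^N\sum_{t>N}4^{-t}<\tfrac12.$$
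Fix a labelling that satisfies (2) and $(\ast)$.

**Step 3: Cutting the reported path.** Consider a batch policy with $CT$ experiments and $R$ rounds, where $1\le R\le N$. Condition on $f_0$ and on its random seed. Pad the rounds to a common length with dummy experiments having $\psi=0$, and order all experiments.

The standardized posterior prediction errors $\xi_t$ are independent standard Gaussians, and they determine the run. Experiment $t$ changes the posterior mean of $\theta$ by $a_t\xi_t$. The vector $a_t$ is known before the round containing $t$. Summing over the first $r$ rounds, define
$$\mu_r=\sum a_t\xi_t,\qquad G_r=\sum a_ta_t^\top=I-(I+M_r)^{-1},$$
where $M_r$ is the sum of $\psi\psi^\top$ over those experiments. Thus
$$G_R\preceq I,\qquad\operatorname{tr}G_R\le CTv\le2Cms^2.\tag{3}$$

Put $\rho=8C/(\alpha L)$ and $H_r=\{i:u_i^\top G_ru_i>\rho s^2\}$. These sets increase with $r$. By (1) and (3), $|H_R|\le8Cm/\rho\le\alpha N$.

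Let $U_0=\emptyset$. Among rooted subtrees containing $U_{r-1}$, let $U_r$ maximize
$$\#\{\text{nodes of }U\text{ with label in }H_r\}-\beta|U|,$$
with a fixed rule for ties. The tree $U_r$ is known before round $r$. The maxima are nondecreasing in $r$ and nonnegative, so $(\ast)$ gives $|U_R|\le N$.

Let $I_r$ be the part of the reported path in $U_r\setminus U_{r-1}$, and let $I_{R+1}$ be the part outside $U_R$. Write $V=\sum_{r\le R+1}V_r$ accordingly. The set $U_{r-1}\cup I_r$ is a rooted subtree. By maximality of $U_{r-1}$,
$$\text{at most }\beta|I_r|\text{ nodes of }I_r\text{ have labels in }H_{r-1}.\tag{4}$$
For $r=1$ this holds because $H_0=\emptyset$.

**Step 4: Information acquired before a segment.** Define
$$J(\mu)=\sum_{r=1}^{R+1}\ \sum_{i\text{ a label in }I_r}|\langle\mu_{r-1},u_i\rangle|.$$

We use an elementary bound. Suppose $Y_1,\dots,Y_N\ge0$ satisfy $\Pr(Y_i>t)\le2e^{-t^2/(2q)}$. Then their sum over any random set of size at most $j\le N$ has expectation at most
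$$3j\sqrt{q\log(eN/j)}.\tag{5}$$
Indeed, bound the sum by $jt+\sum_i(Y_i-t)_+$ and take $t^2=2q\log(eN/j)$. The tail condition holds for the maximum absolute value of a martingale with conditionally Gaussian increments, stopped before its predictable variance exceeds $q$.

Apply (5) with $q=\rho s^2$ and $j=m$. The terms of $J$ with $i\notin H_{r-1}$ have total expectation at most $ms\,e_1$, where
$$e_1=3\sqrt{\rho\log(2eL)}.$$

By (4), at most $\beta m$ terms remain. Doob's inequality, (1) and (3) give $\sum_i\mathbb E\max_r\langle\mu_r,u_i\rangle^2\le32Cms^2$. We can bound the remaining terms by Cauchy–Schwarz, or by (5) with $q=1$. Their total expectation is at most $ms\,e_2$, where we may take
$$e_2=\sqrt{32C\beta}\quad\text{in general},\qquad e_2=3\beta\sqrt{\log(2eL/\beta)}\quad\text{if }s=1.$$
Therefore
$$\mathbb EJ(\mu)\le ms(e_1+e_2).\tag{6}$$
The same proof applies if the $\xi_t$ in $\mu$ are replaced by conditionally standard Gaussian variables in any filtration for which the $a_t$ are predictable.

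**Step 5: The remaining information.** Let $V'=\sum_{r\le R}V_r$, and let $\chi$ be the indicator of $\langle\mu_R,V'\rangle>0$.

List the nodes of $U_1$, then those of $U_2\setminus U_1$, and so on, each group in a fixed order. For every nonempty $I_r$ with $r\le R$, record the list position of its last node and the edge taken there. The record is a set of at most $R$ pairs out of $4N$. Let the *code* be this record together with $\chi$. Its entropy $h$ satisfies
$$h\le\log2+R\log(4eN/R)\le1+3N(R/N)^{3/4}.\tag{7}$$

The code and the outcomes before round $r$ determine $V_r$. To see this, note that these outcomes determine $U_r\setminus U_{r-1}$ and its positions in the list. At most one recorded position lies there, and it identifies the whole segment.

Let $F_t$ be the conditional distribution function of $\xi_t$ given the code and $\xi_1,\dots,\xi_{t-1}$. It is continuous, because the code takes finitely many values. Set $\xi'_t=\Phi^{-1}(F_t(\xi_t))$, where $\Phi$ is the standard normal distribution function. Given the code and the past, $\xi'_t$ is standard Gaussian.

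Talagrand's inequality [22] states that the monotone transport from a law $\pi$ on $\mathbb R$ to $\mathcal N(0,1)$ has mean squared displacement at most $2\,\mathrm{KL}(\pi\|\mathcal N(0,1))$. With the chain rule for mutual information, it gives
$$\mathbb E\sum_t(\xi_t-\xi_t')^2\le2h.$$

Define $\mu'_r$ as $\mu_r$, with $\xi'_t$ in place of $\xi_t$ and the same $a_t$. Then
$$\langle\mu_R,V'\rangle_+=\chi\langle\mu_R-\mu'_R,V'\rangle+\sum_{r\le R}\chi\langle\mu'_R-\mu'_{r-1},V_r\rangle+\sum_{r\le R}\chi\langle\mu'_{r-1},V_r\rangle.$$
The middle sum has mean zero, since $\chi V_r$ is known before round $r$ in the filtration enlarged by the code. The last sum is at most $J(\mu')$, which obeys (6).

The first term is at most $(V'^\top G_RV')^{1/2}\|\xi-\xi'\|$. We always have $V'^\top G_RV'\le4m$. In the local case, $G_R$ is diagonal in the $u_i$, so $V'^\top G_RV'\le\operatorname{tr}G_R\le2Cms^2$. The first term thus has expectation at most $ms\,e_3$, where
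$$e_3=\sqrt{8h/m}\quad\text{if }s=1,\qquad e_3=\sqrt{4Ch/m}\quad\text{in the local case}.$$

Finally, $|\langle\mu_R,V_{R+1}\rangle|\le J(\mu)$. Given the data, $\langle\theta-\mu_R,V\rangle$ is centered Gaussian with variance at most $4m$. Writing $e_4=(ms^2)^{-1/2}$, we obtain
$$\mathbb E_{\rm batch}S_+\le ms\,(2e_1+2e_2+e_3+2e_4).\tag{8}$$

Put $\eta=(1-\delta)/200$, and suppose that every $e_j\le\eta$. By (2), the event $S\ge ms/12$ has sequential probability at least $1-1152\eta^2$. By (8), its batch probability is at most $84\eta$. Both transcript laws depend on $(f_0,\theta)$ only through $f$. Hence $\mathbb E_f\mathrm{TV}(P_f,Q_f)>\delta$. It remains to choose the parameters.

**Step 6: Theorem 1.** The function $D_T(\lambda)$ is continuous and decreases to zero. Choose $\lambda\ge1$ with $D_T(\lambda)=\min\{D_T,T/2\}\ge D_T/2$. Lemma 1 gives $v\le1$, $Tv\ge D_T/4$ and $\ell(z_i)\ge v/2$.

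Let $\psi(x)$ be the projection of $W^{-1/2}\phi(x)$ onto the span of the vectors $W^{-1/2}\phi(z_i)$. Since $W\succeq I$, the kernel $k(x,x')-\langle\psi(x),\psi(x')\rangle$ is positive semidefinite. This provides the decomposition of $f$. Also $\sum_{i\le T}u_iu_i^\top\preceq(2/v)I$.

We use Theorem 1.4 of [14]. If independent, finitely supported random vectors satisfy $\sum\mathbb E\,w_jw_j^\top=I$ and $\mathbb E\|w_j\|^2\le1$, then $\sum w_jw_j^\top\preceq4I$ with positive probability. Adding deterministic vectors extends this to $\sum\mathbb E\,w_jw_j^\top\preceq I$. Apply it to $N=\lfloor Tv/2\rfloor\ge\lfloor D_T/8\rfloor$ uniform draws from $u_1,\dots,u_T$. This gives (1). Since $bv\ge Tv/(2m)\ge1$, we have $s=1$.

Take $L=KC^3$ and $\beta=14/\log_2L$, so that $\rho=16C/\sqrt L$. For large $K=K(\delta)$ we have $e_1,e_2\le\eta$, uniformly in $C\ge1$. Suppose $1\le R\le cN/C^4$. Then $m\ge1/(Kc)-1$, and (7) gives $h/m\le1/m+6Kc^{3/4}$. For small $c=c(\delta)$, this yields $L\le N$ and $e_3,e_4\le\eta$. Since $N\ge D_T/16$ whenever $N\ge1$, Theorem 1 holds with $c_\delta=c/16$.

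**Step 7: Theorem 2.** Take $\psi(x)=\sqrt v\,(\omega_1(x),\dots,\omega_N(x))$. This decomposition satisfies (1) and is local.

Choose $\beta=\eta^2/(32C)$, so that $e_2=\eta$ and $\log(1/\alpha)=O_\delta(C)$. Then $L=e^{K'C}$ gives $e_1\le\eta$ for large $K'=K'(\delta)$. Suppose $1\le R\le e^{-K_\delta C}N$. Then $m\ge e^{(K_\delta-K')C}-1$, and, with the original $v$,
$$e_3^2\le4C/m+24CL(R/N)^{3/4},\qquad ms^2\ge\min\{m,Tv/2\}.$$
For large $K_\delta$, these give $L\le N$ and $e_3,e_4\le\eta$. $\blacksquare$

## C Proof of Corollary 1

Use Appendix B with $f_0=0$, $v=1/b$, orthonormal $u_1,\dots,u_N$, and $\psi(z_i)=\sqrt v\,u_i$. After fixing the labels, add one point for each path, with feature vector $\sqrt{v/m}\,V$. Here $\|V\|^2\le m$, so (1) still holds, and $s=1$.

The sequential policy recommends the point of its own path. By (2), its expected value is at least $\sqrt{v/m}\,(m/6-\sqrt{8m})\ge\sqrt{vm}/12$ for large $m$.

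A batch policy recommends either a path point or some $z_i$. In the second case, assign it an arbitrary path. Its expected value is at most
$$\sqrt{v/m}\;\mathbb ES_++\sqrt{2v\log(2N)}.$$
The parameter choice in Step 6 makes (8) an arbitrarily small multiple of $m$, with $L$ and $c$ independent of $N$. The second term is $o(\sqrt{vm})$. $\blacksquare$

## D Proof of Lemma 2

**(a)** Write $f(x)=\langle\theta,\varphi(x)\rangle$ in a basis of $\mathcal V$. Let $B=\lfloor\epsilon T/(2N)\rfloor$. If $B=0$, run the policy sequentially.

Otherwise, first run $N(B+1)\le\epsilon T$ points that maximize the determinant of $W_0=\sum_i\varphi(z_i)\varphi(z_i)^\top$. The exchange argument of Appendix A, now with $\sum_i\ell(z_i)=N$, gives $\varphi(x)\varphi(x)^\top\preceq W_0/B$ for all $x$.

Maintain a pair $(W,S)$, initially $(W_0,\sum_i\varphi(z_i)y_i)$. The invariant is that $W$ is determined by the simulated transcript, and that given this transcript, $S\sim\mathcal N(W\theta,W)$.

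When the policy requests $x$, write $\varphi=\varphi(x)$ and $\ell=\varphi^\top W^{-1}\varphi$. Answer with
$$\hat y=\varphi^\top W^{-1}S+\sqrt{1-\ell}\,\zeta,$$
where $\zeta$ is a fresh standard Gaussian. Replace $(W,S)$ by $(W',S')=(W-\varphi\varphi^\top,S-\varphi\hat y)$.

Conditionally on the past, $\hat y\sim\mathcal N(f(x),1)$ and $\operatorname{Cov}(S,\hat y)=\varphi$. So $S'$ is independent of $\hat y$ and has law $\mathcal N(W'\theta,W')$. After $j<B$ answers we have $W\succeq(1-j/B)W_0$, so the next request has $\ell\le1$.

After $B$ answers, run the $B$ requested points as one batch. Add their terms $\varphi\varphi^\top$ to $W$ and $\varphi y$ to $S$. This restores $W=W_0$ and preserves the invariant. The last block need not be run. The number of rounds is $\lceil T/B\rceil\le\lceil4N/\epsilon\rceil$.

**(b)** Run the same batch policy, so that $Q_{f_1}=P_{f_1}$. The points chosen under $f_1$ are independent of $g$. The chain rule therefore gives $\mathbb E\,\mathrm{KL}(Q_{f_1}\|Q_f)\le\delta^2/4$, and likewise for $P$. Pinsker's inequality and the triangle inequality finish the proof. $\blacksquare$

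## E Proof of Theorem 3

Work first under $f=0$. Let $e_x$ be the coordinate vectors of $\mathbb R^{\mathcal X}$. For the sequential policy, and for a fixed design $z\in\mathcal X^n$ with outcomes $\zeta_i$, set
$$Z=\sum_{t\le B}y_te_{x_t},\qquad Z_z=\sum_{i\le n}\zeta_ie_{z_i}.$$
Both are centered. For fixed $u$, the variable $\langle u,Z\rangle$ is subgaussian with variance proxy $B\|u\|_\infty^2$.

**Step 1: A convex comparison.** We show that for $n=\lceil A_0B\log^4(2|\mathcal X|B/\tau)\rceil$, with a large absolute constant $A_0$,
$$\mathbb EF(Z)\le\max_z\mathbb EF(Z_z)+\tau\tag{9}$$
for every convex $F$ that is 1-Lipschitz in $\ell_1$. The passage through shattering and covering numbers follows [19]. A related comparison of sequential and classical complexity on finite domains appears in [4].

Subtract a supporting affine function at $0$. We may then assume that $F\ge0=F(0)$ and that $F$ is 2-Lipschitz. Its convex conjugate satisfies $F^*\ge0=F^*(0)$ and is infinite outside $[-2,2]^{\mathcal X}$. Put
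$$a=\max_z\mathbb EF(Z_z)+\tau/2,\qquad\mathcal U=\{u:F^*(u)\le a\}.$$
Since $\langle u,w\rangle\le F(w)+F^*(u)$, every design satisfies $\mathbb E\sup_{u\in\mathcal U}\langle u,Z_z\rangle\le2a$.

A set of points is *$\alpha$-shattered* if there are thresholds at these points such that $\mathcal U$ realizes every pattern of lying at least $\alpha$ above or below them. Suppose $j\le n$ points are $\alpha$-shattered. Repeat each $\lfloor n/j\rfloor$ times. Filling the design with further points cannot decrease the expected supremum, so
$$2a\ge j\alpha\sqrt{2\lfloor n/j\rfloor/\pi}\ge\alpha\sqrt{jn/\pi}.$$
Thus $\alpha\sqrt{jn}<4a$. For $\alpha\ge\alpha_0:=4a/n$, this excludes $j=n$. Every $\alpha$-shattered set then has at most $16a^2/(n\alpha^2)$ points.

We use the covering bound of [1]. A class in $[-2,2]^{\mathcal X}$ that $\alpha$-shatters at most $j$ points has a sup-norm net of radius $4\alpha$ and log-cardinality at most $A(1+j)\log^2(2+|\mathcal X|/\alpha)$.

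Let $\alpha_i=2^i\alpha_0$, and stop at the first index $J$ with $\alpha_J>4a/\sqrt n$. Put $\Lambda=\log(2|\mathcal X|n/\tau)$. Then $J\le A\Lambda$ and $2\tau/n\le\alpha_i\le8a/\sqrt n$. So $\mathcal U$ has nets of radius $4\alpha_i$ with log-cardinality at most $A\Lambda^2a^2/(n\alpha_i^2)$. At level $J$ no point is shattered, and we take the net $\{0\}$.

Approximate each $u\in\mathcal U$ in every net. Consecutive approximations differ by at most $12\alpha_i$. Apply the subgaussian tail bound to all these differences, and the Gaussian tail bound to each $y_t$. Outside an event of probability $(\tau/(4B))^2$, we have $\|Z\|_1\le AB\Lambda$ and
$$\sup_{u\in\mathcal U}\langle u,Z\rangle\le4\alpha_0\|Z\|_1+\sum_{i<J}A\alpha_i\sqrt B\,\frac{\Lambda a}{\sqrt n\,\alpha_i}\le Aa\Lambda^2\sqrt{B/n}\le a.$$
The last inequality holds when $A_0$ is large.

When this bound holds, $F(Z)=\sup_u(\langle u,Z\rangle-F^*(u))\le a$. This is clear for $u\in\mathcal U$. If $a<F^*(u)<\infty$, convexity gives $au/F^*(u)\in\mathcal U$, and so $\langle u,Z\rangle\le F^*(u)$.

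On the exceptional event, use $F(Z)\le2\|Z\|_1$ and $\mathbb E\|Z\|_1^2\le B^2$. By Cauchy–Schwarz, this event contributes at most $\tau/2$. This proves (9).

**Step 2: A coupling.** There are finitely many designs, and the admissible $F$ form a convex set. By the minimax theorem, there is a random design, independent of the $\zeta_i$, whose vector $Z'$ satisfies $\mathbb EF(Z)\le\mathbb EF(Z')+\tau$ for all admissible $F$.

For integrable random vectors, the duality for barycentric transport [8] states that
$$\inf_{\text{couplings}}\mathbb E\big\|\mathbb E[Z'\mid Z]-Z\big\|_1=\sup_{F\text{ convex, 1-Lipschitz}}\big(\mathbb EF(Z)-\mathbb EF(Z')\big).$$
Choose a coupling of cost at most $2\tau$. Extend it by drawing the transcript $\mathcal O$ given $Z$, and independently the batch data given $Z'$. Then $\mathcal O\sim P_0$ and $\mathbb E\|\mathbb E[Z'\mid\mathcal O]-Z\|_1\le2\tau$.

The batch policy runs the random design. It reports a draw from the conditional law of $\mathcal O$ given the batch data in this coupling.

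**Step 3: The error.** Let $\kappa=n\|f\|_\infty^2\le1$. The densities of $P_f$ and $Q_f$ with respect to $P_0$ are
$$p=e^{\langle f,Z\rangle-\frac12\sum_tf(x_t)^2},\qquad q=\mathbb E\Big[e^{\langle f,Z'\rangle-\frac12\sum_if(z_i)^2}\,\Big|\,\mathcal O\Big].$$
Each exponential has the form $e^{X-w}$, where $0\le w\le\kappa/2$ and $X$ is subgaussian with variance proxy $\kappa$. Taylor's formula gives
$$|e^{X-w}-1-X|\le w+(X-w)^2e^{|X|+1}.$$
The right side has $L^4$ norm at most $A\kappa$. Also $\|1/p\|_{L^2}\le A$.

Hence $q-p=E_1+E_2$, where $E_1=\langle f,\mathbb E[Z'\mid\mathcal O]-Z\rangle$ has $L^1$ norm at most $2\tau$, and $\|E_2\|_{L^4}\le A\kappa$. Pointwise,
$$(\sqrt q-\sqrt p)^2\le\min\{|q-p|,(q-p)^2/p\}\le2|E_1|+4E_2^2/p.$$
Take expectations, apply Cauchy–Schwarz, and divide by two. $\blacksquare$

## F Proof of Theorem 4

We use two standard facts. First, $\mathrm{TV}\le\sqrt{2\,\mathrm{Hel}^2}$. Second, suppose that two processes have $R$ stages, and that their conditional laws at each stage differ by at most $h$ in $\mathrm{Hel}^2$ for every history. Then their joint laws differ by at most $1-(1-h)^R\le Rh$.

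If $D_T\ge T/2$, the bound $\mathsf R\le T$ suffices. Otherwise, Lemma 1 shows that the first round of Algorithm 1 leaves posterior variance at most $2D_T/T$. With probability at least $1-\delta/2$,
$$\|f-\mu\|_\infty^2\le4D_T\Lambda/T.$$

Condition on such a pair $(f,\mu)$. Running the blocks sequentially on $f-\mu$ and adding $\mu$ back would give exactly $P_f$. Take $\tau=\delta^2/(32T)$ and $R\le T$. Each simulated block uses at most $A\Lambda^4T/R$ experiments, so its parameter in Appendix E satisfies $\kappa\le A\Lambda^5D_T/R$. The total squared Hellinger error is at most
$$A\Lambda^{10}D_T^2/R+\delta^2/16.$$

Choose $R=1+\lfloor A_1\Lambda^{10}D_T^2/\delta^2\rfloor$ with a large absolute constant $A_1$. Then $\kappa\le1$ and the error is at most $\delta^2/8$, so the total variation is at most $\delta/2$. Adding the exceptional probability gives $\delta$. If this $R$ exceeds $T$, run the policy sequentially instead.

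For Hölder continuous paths, round every request to a grid of mesh $T^{-a}$, with $a$ a large constant. With probability tending to one, rounding changes $f$ by at most $1/T$ everywhere. By Pinsker's inequality, it then changes the transcript law by $o(1)$. The grid has polynomial size, and restricting the domain does not increase $D_T$. Apply the finite case with $\delta/2$. $\blacksquare$

## G Proof of Theorem 5

In this appendix, constants may depend on the kernel, $d$, $\delta$ and $C$.

**(a)** Expand $f=\sum_{j\in\mathbb N^d}\theta_j\varphi_j$, with independent standard Gaussians $\theta_j$ and
$$\varphi_j(x)=e^{-\|x\|^2/l}(2/l)^{|j|/2}x^j/\sqrt{j!}.$$
Keep the $p^d$ indices whose coordinates are all below $p$. The numbers $\varphi_j(x)^2$ form a product of Poisson distributions with means at most $2/l$. The omitted variance is therefore at most $d(2/l)^p/p!$. This is below $\delta^2/(4T)$ for some $p=O(\log T/\log\log T)$. Lemma 2(b) gives the upper bound.

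For the lower bound, evaluate the retained features on $\{1/p,\dots,1\}^d$. The resulting matrix is a Kronecker power of a Vandermonde matrix with rescaled rows and columns. The entries of the inverse Vandermonde matrix are coefficients of Lagrange polynomials, and are at most $(2p)^p$ in absolute value. The scaling factors are at least $p^{-O(p)}$. So the kernel matrix of this grid has least eigenvalue at least $p^{-O(p)}$.

Take $p=\lfloor c\log T/\log\log T\rfloor$ with $c$ small, and repeat each point $\lfloor T/p^d\rfloor$ times. The resulting kernel matrix has $p^d$ eigenvalues that are at least $1$. Thus $D_T\ge p^d/2$, and Theorem 1 applies.

**(b), upper bound.** Take a grid of mesh $\Delta$ with $N\asymp\Delta^{-d}$ points, and fix an integer $q>\max\{1,\nu\}$. Tensor Lagrange interpolation on $q^d$ grid points near $x$ gives bounded weights $a_i(x)$ that reproduce polynomials of degree below $q$. Hence
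$$\Big|e^{\mathrm i\xi\cdot x}-\sum_ia_i(x)e^{\mathrm i\xi\cdot z_i}\Big|=O\big(\min\{1,(\Delta\|\xi\|)^q\}\big).$$
Integrating the square against the spectral density gives
$$\sup_x\operatorname{Var}\Big(f(x)-\sum_ia_i(x)f(z_i)\Big)=O(N^{-2\nu/d}).\tag{10}$$

Let $f_1$ be the conditional mean of $f$ given its grid values. Then $f-f_1$ is independent of $f_1$, and its variance is no larger than (10). Lemma 2(b) applies with $N=O(T^{d/(2\nu)})$. We also have $\mathsf R\le T$.

**(b), lower bound.** Divide the cube into $N=\Delta^{-d}$ cells. Place in each cell a rescaled copy $\omega_i$ of a fixed smooth bump of height one. Since the supports are disjoint, the Sobolev norms satisfy
$$\Big\|\sum_it_i\omega_i\Big\|_{H^j(\mathbb R^d)}^2=O(\Delta^{d-2j}\|t\|^2)$$
for integers $j\ge0$. Hölder's inequality in the Fourier domain extends this to $j=\nu+d/2$. The Sobolev norm of that order dominates the norm of $\mathcal H$, up to a constant.

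Thus $t\mapsto\sqrt v\sum_it_i\omega_i$ is a contraction into $\mathcal H$ for $v=cN^{-2\nu/d}$. Its adjoint is also a contraction, and maps $\phi(x)$ to $\sqrt v(\omega_i(x))_i$. So $k-v\sum_i\omega_i\otimes\omega_i$ is positive semidefinite.

The conditions $N\le T$ and $Tv\ge K_\delta$ hold for some $N\asymp T^{\min\{1,d/(2\nu)\}}$ that does not depend on the budget. Theorem 2 gives both lower bounds in (b).

**(c), lower bound.** Use the same bumps, with $N$ a small multiple of $T^{d/(2\nu+d)}$. Repeat each bump center $\lfloor T/N\rfloor$ times. The kernel matrix has $N$ eigenvalues that are at least $v\lfloor T/N\rfloor\ge1$. Hence $D_T\ge N/2$. Apply Theorem 1 with $C=C'\log^4T$.

**(c), upper bound.** Round requests to a set $\mathcal X'$ of polynomial size, as in Appendix F. Take an interpolation grid with $N\asymp T^{2d/(4\nu+d)}$ points. Now let $f_1(x)=\sum_ia_i(x)f(z_i)$ and $g=f-f_1$. By (10), with probability tending to one,
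$$\max_{x\in\mathcal X'}g(x)^2=O(N^{-2\nu/d}\log T).$$
Fix such an $f$.

Only $O(1)$ of the bounded weights $a_i(x)$ are nonzero. By averaging replicates and adding artificial noise, $O(1)$ experiments at grid points produce $f_1(x)+\mathcal N(0,\frac12)$. In the same way, $O(1)$ nonadaptive experiments on $f$ produce one unit-noise experiment on $g$. Adding the first quantity to the average of two experiments on $g$ gives an exact outcome of $f$ at $x$.

Let $R=\lceil N\log^{11}T\rceil$. If $R>T$, there is nothing to prove. Otherwise, split the policy into blocks of length $B=\lceil T/R\rceil$. Keep a stock of $O(B)$ unused outcomes at every grid point, enough for one block, and refill the stocks in one round before each block. This costs $O(NB+T)=O(T)$ experiments.

Given the stocks and the transcript so far, a block is a sequential policy with at most $2B$ experiments on $g$. Replace it by its one-round simulation from Theorem 3, with $\tau=T^{-2}$. The whole procedure uses at most $2R$ rounds and $O(T\log^4T)$ experiments.

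Each block has $\kappa=O(BN^{-2\nu/d}\log^5T)$. Since $T^2N^{-4\nu/d}\asymp N$, the total squared Hellinger error is
$$O(R\kappa^2+R\tau)=O\Big(\frac{N\log^{10}T}{R}+\frac1T\Big)=o(1).$$
In particular, $\kappa\le1$ for large $T$, as Theorem 3 requires. $\blacksquare$
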